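# WHEN ORDINAL OPTIMIZATION ON A COMPACT HAUSDORFF SPACE IS REAL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sertel's optimizers allow a continuous utility to take values in any totally ordered set. For compact Hausdorff feasible regions and parameter spaces, we determine when the resulting reaction function could equally have come from a continuous real utility. On a separable feasible region it always could, provided no optimal set is open. With "countable chain condition" in place of "separable", this statement is equivalent to Suslin's Hypothesis. Among reaction functions in which no optimal set lies in the interior of another, we also describe all those generated by continuous preferences under which optimal actions beat all others, and we find that transitivity imposes no further restriction. In particular, an optimizer whose optimum is always unique uses only a metrizable set of actions.

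**Notation:** Throughout, $X_1$ and $X_2$ are non-empty compact Hausdorff spaces and $X=X_1\times X_2$. As in [Sertel, 1972], $R$ is any totally ordered set with a topology containing its order topology. The real line is $\mathbb R$. The space $T^S$ of continuous maps $S\to T$ carries the compact-open topology.

For $W\subset X$, $t\in X_2$ and $N\subset X_2$, put $W(t)=\{x\mid (x,t)\in W\}$ and $W_N=W\cap(X_1\times N)$. A *reaction function* $\gamma$ is an upper semi-continuous map from $X_2$ to the non-empty closed subsets of $X_1$. Its graph $\Gamma\subset X$ is closed, and its *values* are the sets $\gamma(t)=\Gamma(t)$. We write $\gamma(N)=\bigcup_{t\in N}\gamma(t)$. For $v\in R^X$, put
$$\bar v(t)=\max_{X_1}v(\cdot,t),\qquad \hat\alpha(v)(t)=\{x\in X_1\mid v(x,t)=\bar v(t)\}.$$
Then $\bar v$ is continuous and $\hat\alpha(v)$ is a reaction function [Sertel, 1972, Proposition 2]. Given a space $Y$, a utility $u\in R^{X\times Y}$ and an incentive function $g\in Y^X$, Sertel's optimizer is $\alpha(u,g)=\hat\alpha(v)$, where $v(x,t)=u(x,t,g(x,t))$.

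**Aim:** Call a reaction function $\gamma$

- *real* if $\gamma=\hat\alpha(w)$ for some $w\in\mathbb R^X$;
- *ordinal* if $\gamma=\hat\alpha(v)$ for some $R$ and some $v\in R^X$;
- *relational* if there are asymmetric relations $\succ_t$ on $X_1$ such that $P=\{(x,z,t)\mid x\succ_t z\}$ is open in $X_1\times X_1\times X_2$, and $x\succ_t z$ whenever $x\in\gamma(t)$ and $z\notin\gamma(t)$.

Each property implies the next. Call $\gamma$ *unnested* if no value lies in the interior of a different value. Single-valued reaction functions are unnested, and so are those with nowhere dense values.

We shall determine (a) which ordinal reaction functions are real, (b) which unnested reaction functions are relational, and (c) for connected $X_2$, which unnested reaction functions are ordinal.

**Motivation:** Sertel develops his theory for an arbitrary $R$ and remarks in a footnote that the reader may take $R$ to be the real line. The continuity theorems lose nothing by this. We ask whether any optimizing behavior is lost.

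**Interpretation:** An observer who varies the parameter $t$ sees the optimal sets but not the utility. Question (a) asks when this observer can tell that the utility scale is not real. This is different from asking for a real representation of the whole preference, which may fail to exist even when $\gamma$ is real.

An ordinal utility ranks all pairs (action, parameter) on one scale. A relational optimizer compares actions only at a fixed parameter, and need not do so transitively. We require only that strict comparisons survive small perturbations and that each chosen action beats each rejected one.

For a game-theoretic illustration, let $X_1$ and $X_2$ be the strategy spaces of two players with continuous ordinal utilities and unique best replies. By Corollary 3, however large these spaces are, deleting the strategies that are never best replies leaves two compact metrizable spaces. The set of pure Nash equilibria is therefore metrizable.

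**Method/Procedure:** We enlarge $\Gamma$ to a closed $G_\delta$ set $G$ and study the parameters at which the two differ. For ordinal $\gamma$, Proposition 1 leads to the answer to (a) in Theorem I. For relational $\gamma$, Proposition 2 leads to the answers to (b) and (c) in Theorem II.

**Topological Refresher:** A compact subset of $R$ carries its own order topology. For $a<b$ in $R$ there is a continuous non-decreasing $h:R\to[0,1]$ with $h(a)<h(b)$.¹ A space is *ccc* if every disjoint family of open sets is countable. *Suslin's Hypothesis*, which is independent of ZFC, says that every ccc linearly ordered space is separable.

A *base* of a closed set $F$ means a base of open neighborhoods (nbds) of $F$. A *chain base* is one totally ordered by inclusion. Every chain base yields a decreasing base $(V_\xi)_{\xi<\kappa}$, repetitions allowed, with $\kappa$ an infinite regular cardinal. Any intersection of fewer than $\kappa$ nbds of $F$ is then a nbd. Hence, if $F$ is not open, $\kappa$ is the *character* of $F$ (the least size of a base), and $F$ is a $G_\delta$ iff $\kappa=\omega$.

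In each argument, $M$ is a countable elementary submodel of a sufficiently large $H(\theta)$, containing the given spaces, maps and relations [Dow, 1988]. Objects definable from members of $M$ belong to $M$, and true existence statements with parameters in $M$ have witnesses in $M$. Finite subsets of $M$ belong to $M$, and countable members of $M$ are subsets of $M$.

For a compact Hausdorff $Z\in M$, write $z\sim z'$ if $p(z)=p(z')$ for all $p\in\mathbb R^Z\cap M$. Let $[z]$ be the class of $z$, and put $[S]=\bigcup_{z\in S}[z]$. Call $S$ *saturated* if $S=[S]$. Let $\mathcal N(z)$ be the family of closed sets in $M$ whose interiors contain $[z]$.

The first two lemmas collect standard material.

**Lemma 1:**

(1) A reaction function is real iff its graph is a $G_\delta$.

(2) If $v\in R^X$ and $\hat\alpha(v)$ is real, then $\hat\alpha(v)=\hat\alpha(h\circ v)$ for some continuous non-decreasing $h:R\to[0,1]$.

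**Proof:** (*ad* (1)): The graph of $\hat\alpha(w)$ is the zero set of $\bar w(t)-w(x,t)$. Conversely, a closed $G_\delta$ graph is the zero set of a continuous $e\ge0$, and we take $w=-e$.

(*ad* (2)): Each $(x,t)\notin\Gamma$ satisfies $h(v(x,t))<h(\bar v(t))$ for some continuous non-decreasing $h:R\to[0,1]$, and this inequality persists nearby. Since $X\setminus\Gamma$ is $\sigma$-compact, countably many functions $h_1,h_2,\dots$ serve all its points. Take $h=\sum 2^{-n}h_n$. #

**Lemma 2:** Let $Z\in M$ be compact Hausdorff and $z\in Z$.

(1) $\mathcal N(z)$ is closed under finite intersections and has intersection $[z]$. So every open set containing $[z]$ contains a member of $\mathcal N(z)$.

(2) If $F\subset Z$ is closed, then $[F]$ is a closed $G_\delta$.

(3) If $F\subset U$, with $F\in M$ closed and $U\in M$ open, then $[F]\subset U$. A subset of $Z$ that belongs to $M$ and is both an $F_\sigma$ and a $G_\delta$ is saturated.

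(4) Continuous maps in $M$ between compact Hausdorff spaces preserve $\sim$. On finite products, $\sim$ is determined coordinatewise.

(5) Finitely many closed sets in $M$, each meeting $[z]$, have a common point.

**Proof:** (*ad* (1)): Use the sets $p^{-1}([q,q'])$, where $p\in\mathbb R^Z\cap M$ and $q<p(z)<q'$ are rational, together with compactness.

(*ad* (2)): The classes are the fibers of a continuous map of $Z$ into a countable power of $\mathbb R$. The set $[F]$ is the preimage of the compact image of $F$.

(*ad* (3)): A Urysohn function separating $F$ from $Z\setminus U$ exists in $M$. If $S=\bigcup F_n=\bigcap U_k$ belongs to $M$, we may take all the closed $F_n$ and open $U_k$ in $M$. Then $[S]=\bigcup[F_n]\subset\bigcap U_k=S$.

(*ad* (4)): The first statement follows by composition, and applies to projections. By the Stone–Weierstrass theorem and elementarity, a continuous real function in $M$ on a product is a uniform limit of polynomials in continuous one-coordinate functions from $M$.

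(*ad* (5)): If $F_1,\dots,F_k$ had no common point, $M$ would contain a partition of unity $p_1,\dots,p_k$ with $p_i=0$ on $F_i$. Every $p_i$ would then vanish at $z$. #

From now on we put $G=[\Gamma]$. By Lemma 2, $G$ is a closed $G_\delta$, and
$$G(t)=[\gamma([t])]$$
depends only on $[t]$. By Lemmas 1(1) and 2(3), **$\gamma$ is real iff $\Gamma=G$.**

**Proposition 1:** Let $\gamma=\hat\alpha(v)$ with $v\in R^X$, and suppose $\gamma(t)\ne G(t)$. Then there are $s\sim t$ and an open $U\subset X_1$ such that

(1) $\gamma(s)\subset U\subset[\gamma(s)]$; and

(2) $U=\gamma(s)$ if $v(X_1\times\{r\})$ is separable for every $r\in X_2$.

**Proof:** All intervals are taken in the compact ordered space $L=v(X)\in M$. Pick $x_0\in G(t)\setminus\gamma(t)$ and $(x',t')\in\Gamma$ with $(x',t')\sim(x_0,t)$. Put $a_0=v(x_0,t)$. Then $a_0<\bar v(t)$, while Lemma 2(4) gives
$$a_0\sim v(x',t')=\bar v(t')\sim\bar v(t).$$

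Let $H$ be the closure of $X_2\cap M$. On each $N\in\mathcal N(t)$, the function $\bar v$ attains its maximum at a point of $M$. So the closed sets $\{r\in N\cap H\mid\bar v(r)\ge\bar v(t)\}$ are non-empty and directed downward. Let $s$ be a common point, and put $b=\bar v(s)$. Then $s\in H$, $s\sim t$, $a_0<b$ and $a_0\sim b$.

The interval $(a_0,b)$ contains at most one member of $M$, since two would be separated by a continuous non-decreasing $h\in M$, giving $h(a_0)<h(b)$. Let $a$ be that member if it exists, and let $a=a_0$ otherwise. Thus
$$a<b,\qquad (a,b)\cap M=\emptyset.$$
Put $U=\{x\mid v(x,s)>a\}$, an open set containing $\gamma(s)$.

(*ad* (1)): Let $x\in U$ and $A\in\mathcal N(x)$. The function $m(r)=\max_A v(\cdot,r)$ is continuous and belongs to $M$. On $X_2\cap M$ its values lie in $M$, hence outside the open set $(a,b)$. Since $s\in H$, also $m(s)\notin(a,b)$. But $a<v(x,s)\le m(s)\le b$, so $m(s)=b$. Thus every $A\in\mathcal N(x)$ meets $\gamma(s)$, and by compactness so does $[x]$.

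(*ad* (2)): For $r\in X_2\cap M$, the set $v(X_1\times\{r\})$ has a countable dense subset contained in $M$, so it misses $(a,b)$. By continuity, $v(x,s)\notin(a,b)$ for every $x$. Hence $U=\gamma(s)$. #

**REAL REDUCTION THEOREM I:** An ordinal reaction function $\gamma$ is real iff both of the following hold:

(B) some countable family of open subsets of $X_1$ includes a base of every value of $\gamma$;

(O) for each open value $C$, the set $\{t\mid\gamma(t)=C\}$ is both an $F_\sigma$ and a $G_\delta$ in $X_2$.

If $X_1$ is separable, (B) may be replaced by the condition that $\gamma$ have only countably many open values. If $X_1$ is metrizable, (B) may be omitted.

**Proof:** (*Necessity*): Let $\Gamma=G$. Then every value is saturated, and $\gamma$ is constant on classes. If $W\supset\gamma(t)$ is open, each $x\in\gamma(t)$ has a member of $\mathcal N(x)$ inside $W$. The interiors of finitely many of these cover $\gamma(t)$, and their union belongs to $M$. So the open sets in $M$ witness (B). A family witnessing (B) contains every open value, so there are only countably many open values.

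For an open value $C$, the set $\{t\mid C\subset\gamma(t)\}$ is closed and saturated, and $\{t\mid\gamma(t)\subset C\}$ is open and saturated. By Lemma 2(2), each is both an $F_\sigma$ and a $G_\delta$. So is their intersection, which proves (O).

(*Sufficiency*): Assume (B) and (O), and take a witnessing family $\mathcal B\in M$, so that $\mathcal B\subset M$. Every value $\gamma(r)$ is saturated. Indeed, for $x\notin\gamma(r)$ there are $W,W'\in\mathcal B$ with $\gamma(r)\subset W\subset\overline W\subset W'\subset X_1\setminus\{x\}$, and Lemma 2(3) gives $[\overline W]\subset W'$.

Suppose $\gamma(t)\ne G(t)$. Proposition 1(1) gives $s\sim t$ for which $C=\gamma(s)$ is open, so that $C\in\mathcal B\subset M$. By (O) and Lemma 2(3), both $C$ and $\{r\mid\gamma(r)=C\}$ are saturated. Hence $\gamma\equiv C$ on $[t]$, and $G(t)=[C]=C=\gamma(t)$, a contradiction.

Now let $X_1$ be separable, and assume (O) and that there are only countably many open values. These all belong to $M$. Proposition 1(2) supplies the open value $C=\gamma(s)$, and the same contradiction follows.

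Finally, if $X_1$ is metrizable, the finite unions of members of a countable base for its topology witness (B). #

**Remark 1:** Neither half of (O) can be omitted, even for metrizable $X_1$. Let $X_2$ be the ordinal space $[0,\omega_1]$, and give each $R$ below its order topology.

(i) Let $X_1=[0,1]$ and order $R=X_2\times[0,1]$ lexicographically. Put $v(x,t)=(t,x)$ for isolated $t$, and $v(x,t)=(t,0)$ for limit $t$. The only open value is $X_1$. It is taken on the set of limit ordinals, which is closed but not a $G_\delta$.

(ii) Let $X_1=[0,1]\cup\{2\}$. Form $R$ by placing $X_2$, in reverse order, above $[-1,0]$, with $\omega_1$ identified with the real number $0$. Put $v(x,t)=-x$ for $x\le1$, and $v(2,t)=t$. The only open value is $\{2\}$. It is taken on $[0,\omega_1)$, which is open but not an $F_\sigma$.

**COROLLARY 1:**

(1) If $X_1$ is separable, then for every $X_2$, every ordinal reaction function with no open value is real.

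(2) Statement (1), with "ccc" in place of "separable", is equivalent to Suslin's Hypothesis.

**Proof:** (*ad* (1)): This is immediate from Theorem I.

(*ad* (2)): Separability of $X_1$ was used only to make each $v(X_1\times\{r\})$ separable. If $X_1$ is ccc, these sets are ccc linearly ordered spaces, so Suslin's Hypothesis serves as well.

If the Hypothesis fails, there is a densely ordered ccc line with no separable non-empty open interval [Kunen, 1980, Theorem II.4.4]. Let $X_1=R$ be its Dedekind completion with end points $0$ and $1$. This space is compact, connected and ccc, and it has no separable non-degenerate interval. Choose $0<l<1$, and put $X_2=[l,1]$ and $v(x,t)=\min(x,t)$. The values $[t,1]$ are not open. If $\mathcal B$ witnessed (B), then for $l\le s<t$ some $W\in\mathcal B$ would satisfy $[t,1]\subset W\subset(s,1]$, so that $\inf W\in[s,t]$. Then $X_2$ would be separable. Hence $\hat\alpha(v)$ is not real. #

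The same construction on the lexicographically ordered square shows in ZFC that (B) cannot be omitted from Theorem I.

**COROLLARY 2:** Let $X_1$ be separable, $Y$ Hausdorff and $u\in R^{X\times Y}$. Let $\mathcal G\subset Y^X$ be a $\sigma$-compact family of incentive functions such that no set $\alpha(u,g)(t)$, with $g\in\mathcal G$ and $t\in X_2$, is open. Then a single continuous non-decreasing $h:R\to[0,1]$ satisfies
$$\alpha(h\circ u,g)=\alpha(u,g)\qquad\text{for all } g\in\mathcal G.$$

**Proof:** Write $\mathcal G=\bigcup_{n\ge1}\mathcal G_n$ with each $\mathcal G_n$ compact. Since $X$ is compact Hausdorff, $u(x,t,g(x,t))$ is continuous in $(x,t,g)$. Apply Corollary 1(1) and Lemma 1(2) with parameter space $X_2\times\mathcal G_n$ to obtain $h_n$. Take $h=\sum2^{-n}h_n$. #

Here $\sigma$-compactness cannot be dropped. Let $X_1=[0,1]$, let $X_2$ be a point, let $Y=R$ be the lexicographic square, and let $u$ be the projection onto $Y$. Each incentive $g_c(x)=(c,x)$ makes $1$ the unique optimum. But a non-decreasing real function on $R$ is constant on all but countably many of the sets $\{c\}\times[0,1]$.

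We now turn to relational reaction functions.

**Proposition 2:** Let $\gamma$ be relational, and suppose $\gamma(t)\ne G(t)$. Then

(1) $\gamma(t)\subset\operatorname{int}G(t)$; and

(2) if $G(t)$ is not a value of $\gamma$, then for some $N\in\mathcal N(t)$ the set $\gamma(N)$ is a value of $\gamma$ and is not a $G_\delta$.

**Proof:** (*ad* (1)): We first show that $x\succ_t z$ whenever $x\in G(t)$ and $z\notin G(t)$. Choose $(x',t')\in\Gamma$ equivalent to $(x,t)$, and $F\in\mathcal N((z,t))$ disjoint from $\Gamma$. The closed set
$$E=\{(y,y',r)\mid (y,r)\in\Gamma,\ (y',r)\in F\}$$
belongs to $M$ and lies in the open set $P\in M$. It contains $(x',z,t')$, which is equivalent to $(x,z,t)$. By Lemma 2(3), $(x,z,t)\in P$.

Now fix $x\in G(t)\setminus\gamma(t)$. The open set $\{z\mid z\succ_t x\}$ contains $\gamma(t)$. By asymmetry and what was just shown, it lies in $G(t)$.

(*ad* (2)): For every $s\sim t$ we have $\gamma(s)\neq G(t)=G(s)$, so (1) gives $\gamma(s)\subset\operatorname{int}G(t)$. Upper semi-continuity and Lemma 2(1) give $N\in\mathcal N(t)$ with $\gamma(N)\subset G(t)$. The set $D=\gamma(N)$ is closed, belongs to $M$, and satisfies
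$$D\subset G(t)\subset[D].$$

For $x\in D$, let $F_x$ be the closed set $\{s\in N\mid x\in\gamma(s)\}$. If $x\in D\cap M$, then $F_x$ meets $[t]$. Otherwise some $N'\in\mathcal N(t)$ inside $N$ would have $\gamma(N')\subset X_1\setminus\{x\}$, and Lemma 2(3) would give $G(t)\subset[\gamma(N')]\subset X_1\setminus\{x\}$.

By Lemma 2(5), the sets $F_x$ with $x\in D\cap M$ have the finite intersection property. By elementarity, so do all the sets $F_x$ with $x\in D$. A common point $s$ satisfies $\gamma(s)=D$, so $D$ is a value. If $D$ were a $G_\delta$, it would be saturated, and $G(t)=D$ would be a value. #

**Lemma 3:** Let $\gamma$ be relational.

(1) Every value has a chain base.

(2) Suppose that $\gamma$ is unnested, that $N\subset X_2$ is closed, and that $D=\gamma(N)$ is a value which is not a $G_\delta$. Then $\Gamma_N$ has a chain base in $X_1\times N$. Moreover, for $s\in N$, the value $\gamma(s)$ is not contained in $\operatorname{int}D$ and is not a $G_\delta$.

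**Proof:** For a closed $N\subset X_2$ and an open nbd $W$ of $\Gamma_N$ in $X_1\times N$, put
$$W^+=\{(x,s)\in X_1\times N\mid x\succ_s z\text{ for all }z\notin W(s)\}.$$
This set contains $\Gamma_N$ and increases with $W$. It is open, because its complement is a projection of a compact set. For two such nbds $V,W$ and each $s\in N$,
$$V^+(s)\subset W(s)\quad\text{or}\quad W^+(s)\subset V(s).\tag{$*$}$$
Indeed, points $x\in V^+(s)\setminus W(s)$ and $z\in W^+(s)\setminus V(s)$ would satisfy both $x\succ_s z$ and $z\succ_s x$.

(*ad* (1)): Take $N=\{t\}$, and assume, as we may, that $\gamma(t)$ is not open. Let $\kappa$ be the least cardinal for which there are open nbds $V_\xi$ ($\xi<\kappa$) of $\gamma(t)$ whose intersection is not a nbd. Then $\kappa$ is infinite. Replacing $V_\xi$ by $\operatorname{int}\bigcap_{\eta\le\xi}V_\eta$, we may assume that the $V_\xi$ decrease. For any open nbd $W$, some $V_\xi$ fails to contain $W^+$, and then $V_\xi^+\subset W$ by $(*)$. So $(V_\xi^+)$ is a chain base.

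(*ad* (2)): If $\gamma(s)\subset\operatorname{int}D$, unnestedness would give $\gamma(s)=D$, making $D$ open and hence a $G_\delta$. So no $\gamma(s)$ with $s\in N$ lies in $\operatorname{int}D$. In particular, none is open.

By (1), $D$ has a decreasing base $(O_\xi)_{\xi<\kappa}$ with $\kappa$ regular and uncountable. Put $V_\xi=O_\xi\times N$, and let $W$ be any open nbd of $\Gamma_N$. For $s\in N$, the open set $W^+(s)$ contains $\gamma(s)$, so it is not contained in $D=\bigcap O_\xi$. The sets $\{s\in N\mid W^+(s)\not\subset O_\xi\}$ therefore form an increasing open cover of $N$, and one of them equals $N$. For that $\xi$, $(*)$ gives $V^+_\xi\subset W$.

Thus $(V_\xi^+)_{\xi<\kappa}$ is a decreasing base of $\Gamma_N$. Its sections at $s$ form a base of the non-open set $\gamma(s)$,² which is therefore not a $G_\delta$. #

For a cardinal $\kappa$, let $R_\kappa\subset[0,1]^\kappa$ consist of the points $q$ such that $q_\xi>0$ implies $q_\eta=1$ for all $\eta<\xi$. The coordinatewise order on $R_\kappa$ is total. Strict inequality holds iff it holds in some coordinate, so the product topology contains the order topology.

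**Lemma 4:** Let $F$ be a closed subset of a normal Hausdorff space $Z$, with a decreasing base $(W_\xi)_{\xi<\kappa}$, where $\kappa$ is infinite and regular. Let $O$ be a nbd of $F$. Then some continuous $p:Z\to R_\kappa$ vanishes outside $O$ and equals $(1,1,\dots)$ exactly on $F$.

**Proof:** Recursively choose open sets $O_\xi\supset F$ with $\overline{O_\xi}\subset O\cap W_\xi\cap\bigcap_{\eta<\xi}O_\eta$. Let $p_\xi:Z\to[0,1]$ be continuous, equal to $1$ on $\overline{O_{\xi+1}}$ and to $0$ outside $O_\xi$. Take $p=(p_\xi)_{\xi<\kappa}$. #

**REAL REDUCTION THEOREM II:** Let $\gamma$ be an unnested reaction function, and let $T$ be the set of parameters $t$ for which $\gamma(t)$ is not a $G_\delta$.

(1) The following are equivalent:

- (i) $\gamma$ is relational;
- (ii) $\gamma$ is relational, with each $\succ_t$ the strict part of a complete preorder whose set of best elements is $\gamma(t)$;
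- (iii) $\Gamma_{X_2\setminus T}$ is a $G_\delta$ in $X$, and each $t\in T$ has a closed nbd $N$ in $X_2$ such that $N\subset T$ and $\Gamma_N$ has a chain base in $X_1\times N$.

(2) $\gamma$ is real iff it is relational and $T=\emptyset$.

(3) If $X_2$ is connected, then $\gamma$ is ordinal iff $\Gamma$ has a chain base. In that case $\gamma$ is real or has only finitely many values.

**Proof:** (*ad* (1)): Clearly (ii) implies (i). Assume (i), and let $\gamma(t)\ne G(t)$. By Proposition 2(1) and unnestedness, $G(t)$ is not a value. So Proposition 2(2) gives $N\in\mathcal N(t)$ to which Lemma 3(2) applies. Thus $N\subset T$, and $\Gamma_N$ has a chain base. Conversely, $t\in T$ implies $\gamma(t)\ne G(t)$, since $G(t)$ is a $G_\delta$. Hence
$$T=\{t\mid\gamma(t)\ne G(t)\}.$$
Also $T$ is a union of closed sets from the countable set $M$. Therefore $\Gamma_{X_2\setminus T}=G_{X_2\setminus T}$ is a $G_\delta$, and (iii) holds.

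Now assume (iii). The set $T$ is open. It is also $\sigma$-compact, being the projection of $\Gamma\setminus\Gamma_{X_2\setminus T}$. Take a continuous $d:X\to[0,1]$ with zero set $\Gamma_{X_2\setminus T}$. By Tietze's theorem, there is a continuous $e:X\to[0,1]$ that vanishes on $\Gamma$ and agrees with $d$ on $X_1\times(X_2\setminus T)$.

For $N$ as in (iii), the sections of a decreasing base of $\Gamma_N$ are bases of the values $\gamma(s)$, $s\in N$. So these values and $\Gamma_N$ share one regular uncountable character. Consequently the sets
$$T_\kappa=\{t\in T\mid\gamma(t)\text{ has character }\kappa\}$$
are open and partition $T$. Each is then $\sigma$-compact, so $X_1\times T_\kappa$ is normal.

Cover a non-empty $T_\kappa$ by the interiors of countably many sets $N_k\subset T_\kappa$ as in (iii), and let $(W_{k,\xi})_{\xi<\kappa}$ be a decreasing base of $\Gamma_{N_k}$. Since $\kappa$ is regular and uncountable, the sets
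$$W_\xi=\bigcup_k\bigl(W_{k,\xi}\cap(X_1\times\operatorname{int}N_k)\bigr)$$
form a decreasing base of $\Gamma_{T_\kappa}$ in $X_1\times T_\kappa$. In particular, the $G_\delta$ set $e^{-1}(0)$ is a nbd of $\Gamma_{T_\kappa}$. Lemma 4 gives a continuous $p^\kappa:X_1\times T_\kappa\to R_\kappa$ that vanishes where $e>0$ and takes the top value exactly on $\Gamma_{T_\kappa}$. Define
$$x\succ_t z\iff e(x,t)<e(z,t),\ \text{ or }\ t\in T_\kappa\text{ and }p^\kappa(x,t)>p^\kappa(z,t)\text{ for some }\kappa.$$
Both alternatives are open conditions. For $t\notin T$, this is the strict order induced by $-e(\cdot,t)$. For $t\in T_\kappa$, the pairs $(-e(x,t),p^\kappa(x,t))$ form a chain in the coordinatewise order, and $\succ_t$ is the strict order they induce. In both cases the set of best elements is $\gamma(t)$. This proves (ii).

(*ad* (2)): Combine (1) with Lemma 1(1).

(*ad* (3)): If $\Gamma$ has a chain base, Lemma 4 gives $p\in (R_\kappa)^X$ with $\hat\alpha(p)=\gamma$.

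Conversely, let $\gamma=\hat\alpha(v)$ and $L=v(X)$. If $T=\emptyset$, then $\gamma$ is real, and the closed $G_\delta$ set $\Gamma$ has a countable chain base. So let $t\in T$, and take $N$ and $D=\gamma(N)$ as at the start of the proof of (1).

We claim that $\bar v(N)$ is finite. Otherwise there is a strictly monotone sequence $c_n=\bar v(s_n)$ with $s_n\in N$. It has a limit $c_\infty\in L$, and every cluster point $s$ of $(s_n)$ lies in $N$ and has $\bar v(s)=c_\infty$.

- If $(c_n)$ increases, then $\gamma(s)=\bigcap_n\{x\mid v(x,s)>c_n\}$ is a $G_\delta$. This contradicts $N\subset T$.
- If $(c_n)$ decreases, the open set $\{x\mid v(x,s_n)>c_\infty\}$ contains $\gamma(s_n)$. By Lemma 3(2), it contains a point $z_n\notin D$. Countable intersections of nbds of $D$ are nbds, so a cluster point $(z,s)$ of $(z_n,s_n)$ has $z\notin D$. Yet $v(z,s)\ge c_\infty=\bar v(s)$, so $z\in\gamma(s)\subset D$, a contradiction.

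This proves the claim, and shows that $\bar v$ is locally constant on $T$.

Put $c=\bar v(t)$. Since $\gamma(t)$ is not a $G_\delta$, the set $\{a\in L\mid a<c\}$ has no finite or countable cofinal subset. Whenever $\bar v(s)=c$, the sets $\{x\mid v(x,s)>a\}$ with $a<c$ form a base of $\gamma(s)$. So for such $s$, either $s\in T$ or $\gamma(s)$ is open. In the latter case, upper semi-continuity and unnestedness make $\gamma$ constant near $s$, and so $s\notin\overline T$.

It follows that the non-empty open set $\{s\in T\mid\bar v(s)=c\}$ is also closed, and hence equals $X_2$. Thus $c=\max L$, and $\Gamma=v^{-1}(c)$ has the chain base $\{v>a\}$, $a<c$. Moreover, countable intersections of nbds of $\Gamma$ are nbds.

Suppose, in this case, that $\gamma$ has distinct values $\gamma(t_1),\gamma(t_2),\dots$. Choose a countable $A\subset X_1$ on which their traces are distinct. Let $Q=A\times\{t_1,t_2,\dots\}$. The closure of the countable set $Q\setminus\Gamma$ misses $\Gamma$, so $\Gamma\cap\overline Q$ is open and closed in the compact product $\overline Q$. It is therefore a finite union of rectangles and has only finitely many distinct sections, a contradiction. #

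We leave open which non-real unnested reaction functions are ordinal when $X_2$ is not assumed connected.

**Remark 2:** Unnestedness is exactly the restriction on the set of values that Theorem II(2) needs. Let $A\ne B$ be any non-empty closed $G_\delta$ sets in $X_1$ with $A\subset\operatorname{int}B$. Choose continuous $p_1,p_2:X_1\to[0,1]$ such that $p_1^{-1}(1)=A$, $p_1=0$ outside $\operatorname{int}B$, and $p_2^{-1}(0)=B$. Put $p=p_1-p_2$ and $X_2=[0,\omega_1]$.

Let $\succ_t$ be induced by $p$ for $t<\omega_1$, and by $\min(p,0)$ for $t=\omega_1$. Every strict preference at $\omega_1$ holds at all parameters, so $P$ is open. The reaction function has value $B$ at $\omega_1$ and value $A$ elsewhere. It is not real, because $\{\omega_1\}$ is not a $G_\delta$.

With $X_1=[0,1]$, $A=\{0\}$ and $B=[0,\frac12]$, this reaction function satisfies (B) and (O). So it is not ordinal, and Theorem I does not extend to relational reaction functions.

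**COROLLARY 3:** Let $f:X_2\to X_1$ be continuous, let $K=f(X_2)$, and let $K'$ be the set of non-isolated points of $K$. The reaction function $t\mapsto\{f(t)\}$ is relational iff

- $K$ is metrizable,
- $K'$ is a $G_\delta$ in $X_1$, and
- each isolated point of $K$ has a chain base in $X_1$.

It is then real iff each isolated point of $K$ is a $G_\delta$ in $X_1$. This last condition is automatic if $f$ is onto, or if $X_2$ is connected and $f$ is not constant.

**Proof:** Suppose the reaction function is relational. We use the proof of Theorem II(1). For $t\notin T$, the set $\{f(t)\}=G(t)$ is saturated. For $t\in T$, the map $f$ is constant on some $N\in\mathcal N(t)$, so $f(t)\in M$. The same applies at every point of the fiber $f^{-1}(f(t))$, so this fiber is open. Since $f$ is a closed map, $f(t)$ is then isolated in $K$.

Distinct points of $X_1\cap M$ are inequivalent. Hence the countable family $\mathbb R^{X_1}\cap M$ separates the points of $K$, and $K$ is metrizable. The set $K'$ is closed and saturated, so it is a $G_\delta$. The chain bases come from Lemma 3(1).

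Conversely, assume the three conditions. Let $K_0$ be the set of points of $K$ that are $G_\delta$ in $X_1$. Then $K'\subset K_0$. Write $K'=\bigcap_n U_n$ with $U_n$ open. Each $K\setminus U_n$ is finite, so
$$K_0=\bigcap_n\bigl(U_n\cup(K_0\setminus U_n)\bigr)$$
is a $G_\delta$. Since $K_0$ is metrizable, its diagonal is a $G_\delta$ in $X_1\times X_1$. The preimage of this diagonal under $(x,t)\mapsto(x,f(t))$ is $\Gamma_{X_2\setminus T}$. For $y\in K\setminus K_0$, the set $N=f^{-1}(y)\subset T$ is open and closed, and $\Gamma_N=\{y\}\times N$ has a chain base by the tube lemma. So condition (iii) of Theorem II holds.

The remaining assertions follow from Theorem II(2). #

**Historical Note:** The optimizers and the freedom in the choice of $R$ come from [Sertel, 1972]. Continuous real representation of a whole preference goes back to [Debreu, 1954], and its parametric form to [Levin, 1983], under countability or metrizability hypotheses. [O'Callaghan, 2015] identifies perfect normality as the relevant condition on the parameter space. The present results recover only the optimal sets, and in return need no such condition on $X_2$. Suslin's Hypothesis has appeared before in the representation of a single preference; see [Bosi and Zuanon, 2022].

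The inverse of Berge's maximum theorem was posed in [Komiya, 1997]. It was extended to correspondences with $G_\delta$ graphs in [Yamauchi, 2008] and [Cotrina and Fierro, 2022], and Lemma 1(1) is a case of Theorem 2 of the latter.³ That literature concerns real utilities, usually quasi-concave ones. Here the $G_\delta$ property of the graph is derived from ordinal optimization.

Taking $f$ to be the identity in Corollary 3 shows that a compact Hausdorff space is metrizable iff its identity map is relational. With "real" in place of "relational", this is the $G_\delta$-diagonal theorem of [Šneider, 1945]. The closest earlier result we know is that of [Stepanova, 1993]: a paracompact $p$-space with a continuous separating family is metrizable. Its compact case also follows from the identity case of Corollary 3.⁴

The quotient of a compact space by an elementary submodel is an established tool [Bandlow, 1991]. The dichotomy $(*)$ resembles the rank-one pair bases of [Gruenhage and Zenor, 1977], and Lemma 4 is Urysohn's construction iterated transfinitely.

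## FOOTNOTES

1. If $[a,b]$ contains consecutive points $a'<b'$, use the indicator function of $\{c\mid c\ge b'\}$. Otherwise choose points $c_q\in[a,b]$, strictly increasing in the dyadic rationals $q\in[0,1]$, with $c_0=a$ and $c_1=b$. Put $h(c)=\sup(\{0\}\cup\{q\mid c_q\le c\})$.

2. If $O\supset\gamma(s)$ is open, the complement of $(X_1\setminus O)\times\{s\}$ is an open nbd of the graph whose section at $s$ is $O$.

3. Proposition 11 of the cited version asserts that the graph is automatically a $G_\delta$ for convex-valued upper semi-continuous maps into a compact convex set. The identity map of a non-metrizable compact convex set shows that a further hypothesis is needed. By Corollary 3, that map is not even relational.

4. On a compact Hausdorff $Z$, a continuous separating family amounts to a continuous real function $\varphi(x,z,t)$, defined for $x\ne z$, with $\varphi(x,z,x)\ne\varphi(x,z,z)$. Normalize these two numbers to $1$ and $0$. Put $x\succ_t z$ iff $x\neq z$ and $\varphi(x,z,t)>\varphi(z,x,t)$. This makes the identity of $Z$ relational.
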